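\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eqdist}{\overset{d}{=}}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{\textbf{A sharp Kotlarski lemma for dyadic models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the two-way model $y_{i,\ell}=\alpha_i+\eta_\ell+\varepsilon_{i,\ell}$ on an arbitrary bipartite network.
We give a necessary and sufficient condition for the zero set of the observed characteristic function to guarantee identification of a given latent distribution.
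We also give two explicit criteria, one in terms of the cuts of the network and one in terms of the lengths of the intervals on which the characteristic functions vanish.
Both are sharp on every network, and no moments are needed.
The theorem of \citet{FM} is a special case.
\end{abstract}

\section{Introduction}

The lemma of \citet{Kot} recovers the distributions of three independent variables from two sums that have one term in common.
It underlies much of the work on measurement error, auctions, and earnings dynamics; see \citet{Sch} for a survey.
Its original form requires characteristic functions (CFs) without zeros.

\citet{FM} bring the lemma to the dyadic model $y_{i,\ell}=\alpha_i+\eta_\ell+\varepsilon_{i,\ell}$.
From the outcomes $y_{1,a},y_{1,b},y_{2,a}$, they recover the CFs of $\alpha_1$ and $\eta_a$ and, away from the zeros of these, the CF of $\varepsilon_{1,a}$.
They assume that all latent variables are integrable, that these three CFs have only simple zeros, that no two of them share a zero, and that the other four CFs have isolated zeros.
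Their proof applies a result of \citet{EW} to two pairs of outcomes.

More is known for two measurements.
Call a nonempty open interval on which a CF vanishes a \emph{gap}.
\citet{Bon} needs only the absence of gaps, and \citet{Sas} and \citet{SW} restrict only two of the three CFs; we follow the account of this work in \citet[Section 2.1]{PR}.
Gaps do no harm if one of the variables has light tails \citep{EW,CGL}.
For triple correlations, which correspond to three variables with a common distribution up to sign, \citet{JK} show that large gaps are the obstruction to uniqueness, and they give both sufficient conditions and counterexamples.
General linear factor models with nonvanishing CFs are treated by \citet{BR}.

In this paper, we find the exact conditions. There are three results, and each applies to every bipartite network.

First, we characterize the zero sets of the observed CF that guarantee identification of a given component (Theorem \ref{th:zeros}).
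The criterion consists of a density condition and two linear conditions, one over the reals and one over the integers.
It can hold when every latent CF has arbitrarily long gaps.
When it fails, the data may be compatible with exactly two distributions.

Second, suppose that each component is assumed to be determined by its CF near the origin, or to have no gaps, or to have no gaps at high frequencies, or is left unrestricted.
We determine exactly which combinations of these assumptions identify a given component.
The answer is a condition on the cuts of the network (Theorem \ref{th:classes} and Corollary \ref{cor:cuts}).

Third, we find how long the gaps may be.
If there are none in $(-\delta,\delta)$, then gaps shorter than $(d-1)\delta$ are harmless on a link whose endpoints have degree at least $d\geq2$, and this bound cannot be improved (Theorem \ref{th:length}).
In the model of \citet{FM}, all of their conditions on moments and zeros can thus be replaced by the following one: for some $\delta>0$, no CF has a gap in $(-\delta,\delta)$, and the CFs of $\alpha_1,\eta_a,\varepsilon_{1,a}$ have no gap of length $\delta$.

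We claim no novelty for the sufficiency of light tails, or of the absence of gaps, with two measurements.
Several of our tools also have precedents.
Lemma \ref{lem:ratio}(a) is a standard functional-equation argument \citep{KR,RB}.
CFs with a prescribed zero set were constructed by \citet{Ili}.
Altering a Fourier transform on separated pieces of its support is the usual source of counterexamples for triple correlations \citep{JK}.
Integer lattices govern uniqueness in a similar way in rank-one tensor completion \citep{KKKR}.

\section{Kotlarski's lemma with arbitrary zeros}\label{sec:general}

The classical model is
\begin{align}
    X_1=M+U_1,\qquad X_2=M+U_2. \label{eq:classical}
\end{align}
Both \eqref{eq:classical} and the dyadic model have the form $Y=\sum_{k=1}^n v_k\xi_k$, where $Y$ is observed, the loadings $v_k\in\R^m$ are known, and the components $\xi_k$ are latent scalars.
We maintain the following assumption, which is the rank condition of \citet{BR} together with independence.

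\begin{assumption}\label{as:model}
    \begin{enumerate}[label=(\roman*)]
        \item $\xi_1,\dots,\xi_n$ are independent.
        \item The matrices $v_1v_1',\dots,v_nv_n'$ are linearly independent.
    \end{enumerate}
\end{assumption}

Part (ii) holds in \eqref{eq:classical}. It implies that the loadings are nonzero and that no two are parallel.

A \emph{structure} is a tuple $(\phi_1,\dots,\phi_n)$ of CFs of the components.
With $x_k(t)=v_k't$, the CF of $Y$ is
\begin{align*}
    \Phi(t)=\prod_{k=1}^n\phi_k(x_k(t)),\qquad t\in\R^m.
\end{align*}
Two structures are \emph{equivalent} if they give the same $\Phi$.
We say that $\xi_j$ is \emph{identified} at a structure if all equivalent structures give it the same distribution up to a shift.
Hypotheses are placed on the true structure only, and the competing structures are arbitrary.
If all means are normalized to zero, as in \citet{FM}, the shift disappears.

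\subsection{Conditions on the observed zeros}

Define
\begin{align*}
    \Omega=\{t:\Phi(t)\neq0\},\qquad P_k=x_k(\Omega),\qquad
    R_j=\{x_j(t): x_k(t)\in P_k\text{ for all }k\neq j\}.
\end{align*}
These sets are observable, open, and symmetric, and they contain the origin.
The $k$-th CF of every structure that gives $\Phi$ is nonzero on $P_k$. Hence
\begin{align}
    \Omega=\{t: x_k(t)\in P_k\text{ for all }k\}. \label{eq:omega}
\end{align}

The idea is as follows.
The set $R_j$ consists of the frequencies at which $\phi_j$ is certain to affect the data, so it should be dense.
On each connected component of $P_k$, two candidates for $\phi_k$ differ by an exponential factor.
These factors must cancel in $\Phi$, which gives a system of linear equations, and the system should force the factors of $\phi_j$ to be trivial.

Two lemmas make this precise. The first describes equivalent structures.
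Here and below we use the fact that, if $O\subset\R^m$ is open and $\phi_k$ has no gap in $x_k(O)$, then $\phi_k(x_k(t))\neq0$ on a dense open subset of $O$. This holds because $x_k$ is an open map.

\begin{lem}\label{lem:ratio}
    Let $(\phi_k)$ and $(\tilde\phi_k)$ be equivalent structures.
    \begin{enumerate}[label=(\alph*)]
        \item There are locally constant functions $c_k:P_k\to\C\setminus\{0\}$ and $\lambda_k:P_k\to\C$ such that $\tilde\phi_k(s)=c_k(s)e^{\lambda_k(s)s}\phi_k(s)$ on $P_k$ and
        \begin{align}
            \prod_k c_k(x_k(t))=1,\qquad \sum_k\lambda_k(x_k(t))\,v_k=0,\qquad t\in\Omega. \label{eq:cancel}
        \end{align}
        \item Let $O\subset\R^m$ be open and connected, and suppose that no $\phi_k$ has a gap in $x_k(O)$. Then there are constants $c_k,\lambda_k$ with $\prod_kc_k=1$ and $\sum_k\lambda_kv_k=0$ such that $\tilde\phi_k(s)=c_ke^{\lambda_ks}\phi_k(s)$ on $x_k(O)$.
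    \end{enumerate}
\end{lem}

\begin{proof}
    (a) Take an open ball $B\subset\Omega$.
    On the interval $x_k(B)$, the ratio $\tilde\phi_k/\phi_k$ has a continuous logarithm $\psi_k$.
    The sum $\sum_k\psi_k(x_k(t))$ is continuous on $B$ with values in $2\pi\ii\ZZ$, so it is constant.
    Convolve it in $t$ with a smooth density supported in a ball of radius $h$ around the origin.
    On a slightly smaller ball than $B$, we obtain a constant sum $\sum_k\psi_{k,h}(x_k(t))$, where $\psi_{k,h}$ is smooth and tends to $\psi_k$ as $h\to0$.
    Its Hessian is $\sum_k\psi_{k,h}''(x_k(t))v_kv_k'=0$.
    By Assumption \ref{as:model}(ii), each $\psi_{k,h}$ is affine, and hence so is $\psi_k$.
    This gives $c_k$ and $\lambda_k$.
    Differentiating the constant sum gives the second equation in \eqref{eq:cancel}, and the first then follows from equivalence.

    (b) The set $\Omega\cap O$ is dense in $O$, so $P_k\cap x_k(O)$ is open and dense in the interval $x_k(O)$.
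    Fix $j$ and $s_0\in x_j(O)$.
    For $k\neq j$, the map $x_k$ is a nonconstant affine function on the hyperplane $\{x_j=s_0\}$.
    Thus $x_k(t)\in P_k$ on a dense relatively open subset of $O\cap\{x_j=s_0\}$.
    Choose $t_0$ in the intersection of these subsets.
    On a small ball $B\subset O$ around $t_0$, for every $k\neq j$, we have $x_k(t)\in P_k$, and $c_k(x_k(t))$ and $\lambda_k(x_k(t))$ are constant.
    By \eqref{eq:omega} and \eqref{eq:cancel}, $c_j$ and $\lambda_j$ are constant on $P_j\cap x_j(B)$.

    Since $s_0$ was arbitrary and $P_j\cap x_j(O)$ is dense, $c_j$ and $\lambda_j$ extend to locally constant functions on the interval $x_j(O)$. They are therefore constant there.
    The formula for $\tilde\phi_j$ extends to $x_j(O)$ by continuity, and the constraints on the constants are \eqref{eq:cancel}.
\end{proof}

Since a CF satisfies $\phi(0)=1$ and $\phi(-s)=\overline{\phi(s)}$, we have $c_k(0)=1$, and $\lambda_k(0)$ is purely imaginary.
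Multiplying each $\tilde\phi_k(s)$ by $e^{-\lambda_k(0)s}$ shifts the components and, by \eqref{eq:cancel}, preserves $\Phi$.
After this shift, $\tilde\phi_k=\phi_k$ near the origin for all $k$, and we call the two equivalent structures \emph{aligned}.
Thus $\xi_j$ is identified if and only if $\tilde\phi_j=\phi_j$ for every aligned structure.

The second lemma produces CFs with a prescribed zero set and a prescribed ratio.

\begin{lem}\label{lem:construct}
    Let $N\subset\R$ be open and symmetric with $0\in N$.
    Let $\rho:N\to\C$ be smooth, with $\rho(-s)=\overline{\rho(s)}$ and $\rho=1$ near the origin.
    Then there is a CF $\phi$ with $\{\phi\neq0\}=N$ such that $\rho\phi$, extended by zero, is also a CF.
    Both distributions have smooth densities, zero means, and finite moments of all orders.
\end{lem}

\begin{proof}
    Write $\hat f(s)=\int e^{\ii sx}f(x)\,dx$.
    Take smooth even functions $\beta_1,\beta_2,\ldots\geq0$ with compact supports in $N$ such that the sets $\{\beta_q>0\}$ cover $N$.
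    Take $\epsilon_q>0$ so small that $h=\sum_q\epsilon_q\beta_q$ and $\rho h=\sum_q\epsilon_q\rho\beta_q$ converge in the Schwartz space.
    Then $h=\hat f_1$ and $\rho h=\hat f_2$ for real Schwartz functions $f_1,f_2$. Put
    \begin{align*}
        u(x)=\sup_{|y|\geq|x|-1}\big(|f_1(y)|+|f_2(y)|\big).
    \end{align*}
    This function is even, bounded, and rapidly decreasing, and $\hat u(0)>0$.
    Choose $\epsilon\in(0,1)$ such that $[-\epsilon,\epsilon]\subset N$, and $\hat u>0$ and $\rho=1$ on this interval.

    Let $\beta\geq0$ be smooth, even, nonzero, and supported in $[-\epsilon/2,\epsilon/2]$.
    Then $\hat\beta$ is real, and it is positive on $[-1,1]$.
    Hence a positive multiple $\kappa$ of $\hat\beta^2$ satisfies $\kappa\geq0$ everywhere and $\kappa\geq1$ on $[-1,1]$.
    The Schwartz function $g=\kappa*u$ therefore satisfies $g\geq|f_1|+|f_2|$.
    As $\hat\kappa$ is a positive multiple of $\beta*\beta$, the transform $\hat g=\hat\kappa\hat u$ is nonnegative and supported in $[-\epsilon,\epsilon]$.

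    Let $Z=\hat g(0)+h(0)$.
    The probability densities $(g+f_1)/Z$ and $(g+f_2)/Z$ have CFs $\phi=(\hat g+h)/Z$ and $(\hat g+\rho h)/Z=\rho\phi$, and $\phi$ is nonzero exactly on $N$.
    Both means are zero because $\phi$ is even and $\rho=1$ near the origin.
\end{proof}

An \emph{island} of $\xi_k$ is a connected component of $P_k$ that lies in $(0,\infty)$.
Islands of different variables are regarded as different, and $k(J)$ is the index of the variable that has the island $J$.
For $t\in\Omega$, define a vector $\sigma(t)$ indexed by all the islands:
\begin{align*}
    \sigma_J(t)=\begin{cases}
        \phantom{-}1 & \text{if } x_{k(J)}(t)\in J,\\
        -1 & \text{if } x_{k(J)}(t)\in -J,\\
        \phantom{-}0 & \text{otherwise.}
    \end{cases}
\end{align*}
It has at most $n$ nonzero entries.
Let $|\sigma(t)|$ be its entrywise absolute value, and let $e_J$ be the unit vector of the island $J$.
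All linear combinations below are finite. The following is our main result.

\begin{theorem}\label{th:zeros}
    Let Assumption \ref{as:model} hold, and let $\Omega$ arise from some structure.
    Then $\xi_j$ is identified at every structure with $\{\Phi\neq0\}=\Omega$ if and only if
    \begin{enumerate}[label=(\roman*)]
        \item $R_j$ is dense in $\R$;
        \item for each island $I$ of $\xi_j$, $e_I$ is a real linear combination of the vectors $|\sigma(t)|$, $t\in\Omega$;
        \item for each island $I$ of $\xi_j$, $e_I$ is an integer linear combination of the vectors $\sigma(t)$, $t\in\Omega$.
    \end{enumerate}
    The conditions remain necessary if all structures are required to have smooth densities, zero means, and finite moments of all orders.
\end{theorem}

\begin{proof}
    \emph{Sufficiency.}
    Take aligned structures and apply Lemma \ref{lem:ratio}(a).
    The pair $(c_k,\lambda_k)$ equals $(1,0)$ on the connected component of $P_k$ that contains the origin.
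    It has a constant value $(c_J,\lambda_J)$ on an island $J$, and the value $(\bar c_J,-\bar\lambda_J)$ on $-J$.
    So \eqref{eq:cancel} says that, for all $t\in\Omega$,
    \begin{align}
        \sum_J|\sigma_J(t)|\log|c_J|&=0, & \sum_J|\sigma_J(t)|\,(\operatorname{Im}\lambda_J)\,v_{k(J)}&=0, \label{eq:even}\\
        \sum_J\sigma_J(t)\arg c_J&\in2\pi\ZZ, & \sum_J\sigma_J(t)\,(\operatorname{Re}\lambda_J)\,v_{k(J)}&=0. \label{eq:odd}
    \end{align}
    Let $I$ be an island of $\xi_j$.
    Combining the equations \eqref{eq:even} with the coefficients from (ii) gives $|c_I|=1$ and $\operatorname{Im}\lambda_I=0$.
    Combining the equations \eqref{eq:odd} with the coefficients from (iii) gives $\arg c_I\in2\pi\ZZ$ and $\operatorname{Re}\lambda_I=0$.
    Hence $\tilde\phi_j=\phi_j$ on $P_j$.

    If $s\in R_j\setminus P_j$, take $t$ with $x_j(t)=s$ and $x_k(t)\in P_k$ for $k\neq j$.
    Then $\Phi(t)=0$, while all factors other than the $j$-th are nonzero in both structures.
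    So $\tilde\phi_j(s)=0=\phi_j(s)$.
    The two CFs agree on $R_j$, and by (i) they agree everywhere.

    \emph{Necessity.}
    Suppose that (i) fails, and take an open interval $A\subset(0,\infty)$ disjoint from $R_j$.
    As $P_j\subset R_j$, we may define $\rho=1$ on $P_j$ and $\rho=2$ on $A\cup(-A)$.
    By Lemma \ref{lem:construct}, choose $\phi_j$ nonzero exactly on $P_j\cup A\cup(-A)$ such that $\rho\phi_j$ is a CF, and choose $\phi_k$ nonzero exactly on $P_k$ for $k\neq j$.
    Whenever $x_j(t)\in A\cup(-A)$, some other factor of $\Phi(t)$ vanishes.
    So $\{\Phi\neq0\}=\Omega$ by \eqref{eq:omega}, and replacing $\phi_j$ with $\rho\phi_j\neq\phi_j$ gives an aligned structure.

    If (ii) fails for $I$, there is a real linear functional $f$ on the finitely supported vectors that vanishes on every $|\sigma(t)|$ and has $f(e_I)\neq0$.
    Put $c_J=\exp f(e_J)$.
    If (iii) fails for $I$, then $e_I$ is nonzero in the quotient of the free abelian group on the islands by the subgroup generated by the $\sigma(t)$.
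    Characters of a discrete abelian group separate its points.
    So there is a homomorphism $\chi$ into the unit circle with $\chi(\sigma(t))=1$ for all $t\in\Omega$ and $\chi(e_I)\neq1$.
    Put $c_J=\chi(e_J)$.

    In either case, let $\rho_k$ equal $c_J$ on each island $J$ of $\xi_k$, $\bar c_J$ on $-J$, and $1$ on the rest of $P_k$.
    Then $\prod_k\rho_k(x_k(t))=1$ on $\Omega$.
    By Lemma \ref{lem:construct}, choose $\phi_k$ nonzero exactly on $P_k$ such that $\rho_k\phi_k$ is a CF.
    By \eqref{eq:omega}, the structures $(\phi_k)$ and $(\rho_k\phi_k)$ are aligned and have $\{\Phi\neq0\}=\Omega$.
    Their $j$-th CFs differ on $I$.
\end{proof}

With finitely many islands, the criterion for identifying all the components at once is simpler: every $R_j$ is dense, and the vectors $\sigma(t)$ generate the full integer lattice.
Indeed, $|\sigma(t)|\equiv\sigma(t)$ modulo $2$, so the matrix formed by the vectors $|\sigma(t)|$ then has an odd maximal minor, and (ii) follows.

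The integers in (iii) cannot be replaced by real numbers.

\begin{example}[Exactly two solutions]\label{ex:two}
    In model \eqref{eq:classical}, let $\phi_M$ be nonzero exactly on $N$, and let $\phi_{U_1},\phi_{U_2}$ be nonzero exactly on $N\cup E$, where
    \begin{align*}
        N&=(-3,3)\cup\big(\pm\{4,8,12,18,24,36\}+(-\tfrac12,\tfrac12)\big),\\
        E&=\pm\{2^q,\,2^q+q: q=27,28,\dots\}+(-\tfrac12,\tfrac12).
    \end{align*}
    The arguments of the three CFs are $t_1+t_2,t_1,t_2$, and $P_M=N$, $P_{U_1}=P_{U_2}=N\cup E$.
    We have $R_M=\R$, since $N+N\supset[-27,27]$ and $E+E\supset\{|s|\geq27\}$.

    The identities $4=2+2$, $8=4+4$, $12=8+4$, $24=12+12$, and $36=24+12$ show in turn that the islands of all three variables around $4,8,12,24,36$ satisfy (ii) and (iii).
    Let $e_0,e_1,e_2$ be the unit vectors of the islands of $M,U_1,U_2$ around $18$.
    The points $t=(18,0),(0,18),(18,-18)$ give $|\sigma(t)|=e_0+e_1,\,e_0+e_2,\,e_1+e_2$, so $e_0$ satisfies (ii).
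    The points $(18,0)$ and $(-18,36)$ show that $2e_0$ is an integer combination of the $\sigma(t)$.
    By \eqref{eq:even} and \eqref{eq:odd}, an aligned $\tilde\phi_M$ can differ from $\phi_M$ only by one common change of sign on the intervals around $\pm18$.

    Conversely, for every $t\in\Omega$ an even number of the three arguments lie in these intervals.
    If one argument is in $E$, then $t_1,t_2\in E$, and $E+E$ misses $\{1\leq|s|\leq26\}$.
    Otherwise all the arguments are in $N$. Clearly not all three lie near $\pm18$, and a sum of two points from the other intervals of $N$ is at distance more than $1$ from $\pm18$.
    So changing the signs of all three CFs around $\pm18$ preserves $\Phi$.
    By Lemma \ref{lem:construct}, there is a structure whose data are compatible with exactly two distributions of $M$, up to shifts.
\end{example}

\subsection{Conditions on the latent components}

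We now turn to assumptions that are made separately on each component.
Call a distribution \emph{determinate} if no other distribution has the same CF on a neighborhood of the origin.
This includes every distribution that is determined by its moments, in particular every distribution with exponentially bounded tails.
Call it \emph{gapless} if its CF has no gap, and \emph{eventually gapless} if its CF has no gap outside some bounded set.

Determinate distributions are gapless.
Indeed, if the CF vanishes near $s_0$, then multiplying the distribution by $1+\cos(s_0x)$ or by $1+\sin(s_0x)$ preserves the CF near the origin, and at least one of these operations changes the distribution.
We record the assumptions by weights $w_k\in\{1,\frac12,\frac13,0\}$.

\begin{assumption}\label{as:classes}
    The distribution of $\xi_k$ is determinate if $w_k=1$, gapless if $w_k=\frac12$, and eventually gapless if $w_k=\frac13$. It is unrestricted if $w_k=0$.
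\end{assumption}

A nonempty set $D\subset\{1,\dots,n\}$ is a \emph{relation} if $\sum_{k\in D}\gamma_kv_k=0$ for some coefficients $\gamma_k$ that are all nonzero.

\begin{theorem}\label{th:classes}
    Let Assumption \ref{as:model} hold.
    Then $\xi_j$ is identified at every structure satisfying Assumption \ref{as:classes} if and only if every relation containing $j$ has
    \begin{enumerate}[label=(\alph*)]
        \item a member of weight $1$, or
        \item two members of weight at least $\frac12$, or
        \item two members other than $j$ of weight at least $\frac13$.
    \end{enumerate}
    In particular, all components are identified at every such structure if and only if every relation has total weight at least $1$.
\end{theorem}

\begin{proof}
    \emph{Sufficiency.}
    Take aligned structures.
    If $w_k=1$, then $\tilde\phi_k=\phi_k$, and this factor can be cancelled from $\Phi$ because it is nonzero on a dense set.
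    We may therefore assume that no weight equals $1$.

    Let $F=\{k\neq j:w_k=0\}$, and let $H_0$ be the span of $\{v_k:k\in F\}$.
    Then $v_j\notin H_0$, since otherwise some relation inside $F\cup\{j\}$ would contain $j$ and violate the hypothesis.
    Put $H_1=H_0+\R v_j$ and partition the indices into
    \begin{align*}
        K_0=\{k:v_k\in H_0\},\qquad K_1=\{k:v_k\in H_1\setminus H_0\},\qquad K_2=\{k:v_k\notin H_1\}.
    \end{align*}
    The components in $K_2$ are eventually gapless.
    Choose $z\perp H_1$ with $x_k(z)\neq0$ for all $k\in K_2$, which is possible because a real vector space is not a finite union of proper subspaces.
    Choose $u\perp H_0$ with $x_j(u)=1$.
    Let $B$ be an open ball around the origin on which $\tilde\phi_k(x_k(t))=\phi_k(x_k(t))\neq0$ for all $k$.

    Suppose first that $K_1\neq\{j\}$.
    For each $k\in K_1\setminus\{j\}$, there is a relation $D$ with $\{j,k\}\subset D\subset F\cup\{j,k\}$.
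    It can satisfy only (b). So all components in $K_1$ are gapless.
    Fix $T>0$ and let $O=\{Lz+su+h:|s|<T,\ h\in B\}$.
    If $L$ is large, no $\phi_k$ has a gap in $x_k(O)$.
    Lemma \ref{lem:ratio}(b) gives $\tilde\phi_j(s)=ce^{\lambda s}\phi_j(s)$ on $(-T,T)$, and alignment gives $c=1$ and $\lambda=0$.
    As $T$ is arbitrary, $\tilde\phi_j=\phi_j$.

    Suppose next that $K_1=\{j\}$.
    For large $L_0$, Lemma \ref{lem:ratio}(b) applies to the convex set $O=\{Lz+h:L>L_0,\ h\in B\}$.
    For $k\notin K_2$ we have $x_k(O)=x_k(B)$, so $c_k=1$ and $\lambda_k=0$.
    Hence $\prod_{k\in K_2}c_k=1$ and $\sum_{k\in K_2}\lambda_kv_k=0$.
    Fix $s\in\R$ and put $t=Lz+su$.
    For large $L$ and $k\in K_2$, the point $x_k(t)$ lies in the half-line $x_k(O)$, and therefore
    \begin{align*}
        \prod_{k\in K_2}\tilde\phi_k(x_k(t))=\prod_{k\in K_2}\phi_k(x_k(t)).
    \end{align*}
    This product is nonzero for a dense set of large $L$.
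    Also $x_j(t)=s$, and $x_k(t)=0$ for $k\in K_0$.
    Dividing $\Phi(t)$ by the product gives $\tilde\phi_j(s)=\phi_j(s)$.

    \emph{Necessity.}
    Let a relation $D\ni j$ violate (a)--(c).
    Rescaling the components, we may assume that $\sum_{l\in D}v_l=0$.
    There is $k\in D\setminus\{j\}$ such that all members of $D\setminus\{j,k\}$ have weight $0$.
    One of $j,k$, say $p$, has weight at most $\frac13$, and the other has weight at most $\frac12$.
    Let $\rho>0$ be smooth and even, with $\rho(s)=1$ for $|s|\leq3$ and $\rho(s)=2$ for $|s|\geq4$.

    By Lemma \ref{lem:construct}, choose $\phi_j,\phi_k$ such that $\rho\phi_j$ and $\phi_k/\rho$ are CFs, the zero set of $\phi_p$ is $\{2\leq|s|\leq5\}$, and the other CF has no zeros.
    Give the other members of $D$ CFs that vanish outside $(-1/n,1/n)$, and let the components outside $D$ be standard normal.
    Then Assumption \ref{as:classes} holds.
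    If $\Phi(t)\neq0$, then $|x_j(t)+x_k(t)|<1$ and $|x_p(t)|\notin[2,5]$.
    So $|x_j(t)|$ and $|x_k(t)|$ are both below $3$ or both above $4$, and $\rho(x_j(t))=\rho(x_k(t))$.
    Replacing $(\phi_j,\phi_k)$ with $(\rho\phi_j,\phi_k/\rho)$ gives an aligned structure with a different $j$-th CF. This structure also satisfies Assumption \ref{as:classes}.

    Finally, a relation satisfies the condition for each of its members exactly when it satisfies (a) or (b) or has three members of positive weight. This is the same as having total weight at least $1$.
\end{proof}

In model \eqref{eq:classical}, the only relation consists of all three components.
Cases (a) and (b) contain the known results for light tails and for CFs without gaps.
Case (c) says that $M$ is identified whenever $U_1$ and $U_2$ are eventually gapless, whatever happens at low frequencies.
The errors themselves need not be identified in that case.

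\section{Application to dyadic models}

\subsection{Case of arbitrary network}\label{sec:network}

Take a finite bipartite network without multiple links.
We observe the joint distribution of the outcomes $y_{i,\ell}=\alpha_i+\eta_\ell+\varepsilon_{i,\ell}$ on its links, and all effects and errors are independent.
The effect of a node of degree one enters the data only through its sum with the error on its link, so we absorb it into that error.
The components are then the errors and the effects of the \emph{inner} nodes, those of degree at least two.

The loading of an error is the unit vector of its link. The loading of an effect is the indicator of the links at its node.
Two links at an inner node give an off-diagonal entry that is nonzero in $v_kv_k'$ only for the effect of that node, and the diagonal entries then separate the errors.
Hence Assumption \ref{as:model} holds, and Theorems \ref{th:zeros} and \ref{th:classes} apply to every network.

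The relations can be read off the network.
For a nonempty set $S$ of inner nodes, the \emph{cut} $C(S)$ consists of the effects of the nodes in $S$ and the errors on the links with exactly one endpoint in $S$.

\begin{corollary}\label{cor:cuts}
    In the dyadic model, Theorem \ref{th:classes} holds with cuts in place of relations.
    In particular, Assumption \ref{as:classes} guarantees identification of all components if and only if every cut has total weight at least $1$.
\end{corollary}

\begin{proof}
    The linear dependencies among the loadings correspond to the real functions $p$ on the nodes that vanish off the inner nodes.
    The coefficients of $\alpha_i,\eta_\ell,\varepsilon_{i,\ell}$ are $p_i,\,-p_\ell,\,p_\ell-p_i$.
    Taking the indicator of $S$ shows that $C(S)$ is a relation.

    Conversely, let $D\ni j$ be the relation given by $p$.
    The coefficient of $j$ is the difference of two distinct numbers, namely $p_i$ and $0$, or $0$ and $p_\ell$, or $p_\ell$ and $p_i$.
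    Choose $\tau\neq0$ strictly between them. Changing the signs of $p$ and $\tau$ if needed, assume $\tau>0$.
    Then $S=\{p>\tau\}$ satisfies $j\in C(S)\subset D$.
    Since (a)--(c) are preserved when a set is enlarged, it is enough to check the cuts.
\end{proof}

Next we allow every component to have gaps at arbitrarily high frequencies, and we restrict only their length.
Fix a link $(i,\ell)$ with at least one inner endpoint, and let $d\geq2$ be the smallest degree of its inner endpoints.
Each other link at $i$ lets us move the argument of $\phi_{\alpha_i}$ a little away from that of $\phi_{\varepsilon_{i,\ell}}$, and similarly at $\ell$.
Nodes of higher degree therefore let us step over longer gaps.

\begin{assumption}\label{as:length}
    For some $\delta>0$,
    \begin{enumerate}[label=(\roman*)]
        \item no latent CF has a gap in $(-\delta,\delta)$;
        \item no component of $y_{i,\ell}$ has a CF with a gap of length $(d-1)\delta$.
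    \end{enumerate}
\end{assumption}

A gap of a component is also a gap of every outcome that contains it. So it suffices to check both conditions on the CFs of single outcomes.

\begin{theorem}\label{th:length}
    Under Assumption \ref{as:length}, the components of $y_{i,\ell}$ are identified.
    The bound is sharp for every network, every such link, and every $\delta$: there is a structure that satisfies (i) and has no gap longer than $(d-1)\delta$, at which $\varepsilon_{i,\ell}$ and the effect of an endpoint of degree $d$ are not identified.
\end{theorem}

\begin{proof}
    Take aligned structures and put $g=(d-1)\delta$.
    The convex open set $O=\{t:|x_k(t)|<\delta\text{ for all }k\}$ has $x_k(O)=(-\delta,\delta)$, as one sees by taking $t$ supported on one link.
    By Lemma \ref{lem:ratio}(b) and alignment, $\tilde\phi_k=\phi_k$ on $(-\delta,\delta)$ for all $k$.

    Suppose that both endpoints are inner, with degrees $d_i,d_\ell$. If only one is inner, omit the other effect and its argument throughout.
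    Let $|p-r|<g$ and $|q-r|<g$.
    Set $t$ equal to $r$ on $(i,\ell)$, to $(p-r)/(d_i-1)$ on the other links at $i$, to $(q-r)/(d_\ell-1)$ on the other links at $\ell$, and to zero elsewhere.
    The arguments of $\alpha_i,\eta_\ell,\varepsilon_{i,\ell}$ are then $p,q,r$.
    Because the network is bipartite, every other argument is $0$, $(p-r)/(d_i-1)$, or $(q-r)/(d_\ell-1)$, and so it lies in $(-\delta,\delta)$.
    The corresponding factors agree in the two structures, and they are nonzero for a dense set of $(p,q,r)$.
    Cancelling them gives
    \begin{align}
        \phi_{\alpha_i}(p)\,\phi_{\eta_\ell}(q)\,\phi_{\varepsilon_{i,\ell}}(r)
        =\tilde\phi_{\alpha_i}(p)\,\tilde\phi_{\eta_\ell}(q)\,\tilde\phi_{\varepsilon_{i,\ell}}(r),
        \qquad |p-r|<g,\ |q-r|<g. \label{eq:strip}
    \end{align}

    Suppose that there is a largest $T<\infty$ such that each of these three CFs agrees with its counterpart on $[0,T]$.
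    Each of them is nonzero somewhere in $(T-g,T]\cap[0,T]$: at the origin if $T<g$, and by (ii) otherwise.
    Let $p_0,q_0,r_0$ be such points, and put $T'=\min(p_0,q_0,r_0)+g>T$.
    For $s\in[T,T')$, we may replace any one coordinate of $(p_0,q_0,r_0)$ with $s$ and apply \eqref{eq:strip}.
    The other two factors cancel, so all three CFs agree with their counterparts at $s$.
    This contradicts the choice of $T$.
    They therefore agree on $[0,\infty)$, and by conjugation on $\R$.

    For sharpness, take an endpoint of degree $d$.
    Let $N=(d+1)\delta\ZZ+(-\delta,\delta)$, whose complement consists of intervals of length $(d-1)\delta$.
    For $s\in N$, let $\nu(s)$ be the integer nearest to $s/((d+1)\delta)$, and put $\rho(s)=(-1)^{\nu(s)}$.
    Give the effect of this endpoint and the errors on its $d$ links the CF $\phi$ from Lemma \ref{lem:construct}. Let all other components be standard normal.
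    The arguments of these $d+1$ components are $s_1+\dots+s_d$ and $s_1,\dots,s_d$.
    If they all lie in $N$, then
    \begin{align*}
        \nu(s_1+\dots+s_d)=\nu(s_1)+\dots+\nu(s_d),
    \end{align*}
    because their distances from $(d+1)\delta\ZZ$ add up to less than $(d+1)\delta$.
    So replacing $\phi$ with $\rho\phi\neq\phi$ in all $d+1$ places gives an aligned structure.
\end{proof}

\subsection{Case of partially connected network}

\citet{FM} observe
\begin{align*}
    y_{1,a}=\alpha_1+\eta_a+\varepsilon_{1,a},\qquad y_{1,b}=\alpha_1+V,\qquad y_{2,a}=\eta_a+W,
\end{align*}
where $V=\eta_b+\varepsilon_{1,b}$ and $W=\alpha_2+\varepsilon_{2,a}$.
There are five components, and
\begin{align}
    \Phi(t)=\phi_{\alpha_1}(t_1+t_2)\,\phi_{\eta_a}(t_1+t_3)\,\phi_{\varepsilon_{1,a}}(t_1)\,\phi_V(t_2)\,\phi_W(t_3). \label{eq:three}
\end{align}
Theorem \ref{th:zeros} gives the exact condition on the zeros of \eqref{eq:three}. The two explicit criteria read as follows.

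\begin{corollary}\label{cor:three}
    \begin{enumerate}[label=(\alph*)]
        \item Suppose that, for some $\delta>0$, no latent CF has a gap in $(-\delta,\delta)$ and the CFs of $\alpha_1,\eta_a,\varepsilon_{1,a}$ have no gap of length $\delta$.
        Then $\alpha_1,\eta_a,\varepsilon_{1,a},V,W$ are identified.
        This can fail if gaps of length exactly $\delta$ are allowed.
        \item Assumption \ref{as:classes} guarantees identification of these five components if and only if each of the sets
        \begin{align*}
            \{\alpha_1,\varepsilon_{1,a},V\},\qquad\{\eta_a,\varepsilon_{1,a},W\},\qquad\{\alpha_1,\eta_a,V,W\}
        \end{align*}
        has total weight at least $1$. In particular, they are identified if $y_{1,a}$ is gapless.
    \end{enumerate}
\end{corollary}

\begin{proof}
    (a) Theorem \ref{th:length} with $d=2$ gives sharpness and identifies $\alpha_1,\eta_a,\varepsilon_{1,a}$.
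    Given $s$, the set of $r\in(-\delta,\delta)$ with $\phi_{\alpha_1}(r+s)\neq0$ is open and nonempty.
    It thus contains a point with $\phi_{\eta_a}(r)\phi_{\varepsilon_{1,a}}(r)\neq0$.
    Evaluating \eqref{eq:three} at $(r,s,0)$ recovers $\phi_V(s)$. The argument for $W$ is symmetric.

    (b) The three sets are the cuts of the network.
    If $y_{1,a}$ is gapless, then so are its three components, and each cut contains two of them.
\end{proof}

Assumption 2 of \citet{FM} makes all seven latent variables gapless, because the zeros in a gap are neither simple nor isolated.
Sums of independent gapless variables are gapless.
So either part of Corollary \ref{cor:three} implies their Theorem 1.

The corollary also covers cases that cannot be settled from the distributions of pairs of outcomes.
Suppose that $\varepsilon_{1,a},V,W$ are gapless, while $\phi_{\alpha_1}$ and $\phi_{\eta_a}$ vanish outside $(-1,1)$.
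By \eqref{eq:three}, none of the three bivariate distributions depends on $\phi_{\varepsilon_{1,a}}(s)$ for $|s|\geq1$.
Yet all five components are identified by part (b).

The next example is covered by Theorem \ref{th:zeros} and by neither part of Corollary \ref{cor:three}.

\begin{example}[Arbitrarily long gaps]
    Let each of the five CFs be nonzero exactly on
    \begin{align*}
        N=\Big\{s:|s|\notin\bigcup_{q=0}^\infty[3\cdot4^q,4^{q+1}]\Big\}.
    \end{align*}
    For $s,s'\in N$, any chosen component can be given the argument $s+s'$ while the others have arguments in $\{0,\pm s,s'\}$.
    Take $t=(s,s',0)$ for $\alpha_1$, $t=(s+s',-s,-s)$ for $\varepsilon_{1,a}$, and $t=(-s,s+s',0)$ for $V$, and argue symmetrically for $\eta_a$ and $W$.
    With $s'=0$, this gives $P_k=N$ for all $k$.
    Every point outside $N$ is twice a point of $N$, so $R_k=\R$.

    The islands are $(4^q,3\cdot4^q)$ for $q\geq1$.
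    Such an island contains $5\cdot4^{q-1}$, and half of this number lies in the preceding island, or in $(-3,3)$ if $q=1$.
    Conditions (ii) and (iii) of Theorem \ref{th:zeros} follow by induction on $q$, and all five components are identified.
\end{example}

To split $V$ and $W$ into their summands, \citet{FM} use one of two homogeneity restrictions.
Their conclusions hold under a single condition on one observed variable.

\begin{corollary}
    Suppose that $y_{1,a}$ is gapless.
    If the model imposes $\varepsilon_{1,a}\eqdist\varepsilon_{1,b}\eqdist\varepsilon_{2,a}$, or if it imposes $\alpha_1\eqdist\alpha_2$ and $\eta_a\eqdist\eta_b$, then all seven latent variables are identified within that model.
\end{corollary}

\begin{proof}
    By Corollary \ref{cor:three}(b), $\alpha_1,\eta_a,\varepsilon_{1,a},V,W$ are identified, and the first three are gapless.
    Under either restriction, each of the products $\phi_V=\phi_{\eta_b}\phi_{\varepsilon_{1,b}}$ and $\phi_W=\phi_{\alpha_2}\phi_{\varepsilon_{2,a}}$ has one factor that is identified and nonzero on a dense set.
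    Division and continuity give the other factor.
\end{proof}

\subsection{Case of fully connected network}

Suppose now that all four pairs in $\{1,2\}\times\{a,b\}$ are linked.
\citet{FM} outline an argument for this case and leave the precise conditions unstated.
Theorem \ref{th:zeros}, Corollary \ref{cor:cuts}, and Theorem \ref{th:length} supply sharp ones.
We record a consequence that uses only the fact that every link lies on a cycle.

\begin{corollary}
    Let the network be connected, let every link lie on a cycle, and give every error the weight $\frac12$.
    \begin{enumerate}[label=(\alph*)]
        \item Assumption \ref{as:classes} guarantees identification of all effects and errors if and only if the weights of the effects add up to at least $1$. In particular, two gapless effects suffice, however large the network is.
        \item Let the vector of effects have an arbitrary joint distribution and be independent of the errors, which are independent and gapless. Then the errors and the joint distribution of the sums $\alpha_i+\eta_\ell$ over the links are identified up to shifts.
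    \end{enumerate}
\end{corollary}

\begin{proof}
    (a) If $S$ is a proper subset of the nodes, then $C(S)$ contains at least two errors.
    The only other cut consists of all the effects.

    (b) Take a cycle through $(i,\ell)$, and let $X_2$ be the alternating sum of its outcomes in which $y_{i,\ell}$ has a plus sign.
    The effects cancel, so $X_2=\varepsilon_{i,\ell}+U_2$, where $U_2$ is a signed sum of other errors and is gapless.
    Together with $X_1=y_{i,\ell}$, this is model \eqref{eq:classical} with $M=\varepsilon_{i,\ell}$ and $U_1=\alpha_i+\eta_\ell$.
    Case (b) of Theorem \ref{th:classes} identifies $\varepsilon_{i,\ell}$.
    The joint CF of the errors is nonzero on a dense set, and dividing by it recovers the joint CF of the sums.
\end{proof}

Removing unrestricted effects by differencing, as in part (b), follows \citet{AB}. The cycle condition is the leave-one-out connectedness used for variance components by \citet{KSS}.

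\section{Conclusion}

We have characterized the zero sets of the observed CF that guarantee identification in the two-way dyadic model, on any bipartite network.
Moments, multiplicities of zeros, and isolated zeros shared by several components play no role.
What matters is the position of the intervals on which the CFs vanish.
The cuts of the network determine which components may be left unrestricted, and the degrees determine how long these intervals may be.

Our necessity statements concern all structures with a given zero set or in a given class.
A particular structure can be identified for other reasons when a criterion fails.
For instance, a normal $M$ in \eqref{eq:classical} is identified even when the CFs of both errors have compact support.
We have not studied estimation, and it remains to be seen how gaps affect the attainable rates of convergence.

\begin{thebibliography}{99}

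\bibitem[Arellano and Bonhomme(2012)]{AB}
Arellano, M. and S. Bonhomme (2012): ``Identifying distributional characteristics in random coefficients panel data models,'' \emph{Review of Economic Studies}, 79, 987--1020.

\bibitem[Bondesson(1974)]{Bon}
Bondesson, L. (1974): ``Characterizations of probability laws through constant regression,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 30, 93--115.

\bibitem[Bonhomme and Robin(2010)]{BR}
Bonhomme, S. and J.-M. Robin (2010): ``Generalized non-parametric deconvolution with an application to earnings dynamics,'' \emph{Review of Economic Studies}, 77, 491--533.

\bibitem[Capitao-Miniconi et al.(2024)]{CGL}
Capitao-Miniconi, J., \'E. Gassiat, and L. Leh\'ericy (2024): ``Deconvolution of repeated measurements corrupted by unknown noise,'' arXiv:2409.02014.

\bibitem[Evdokimov and White(2012)]{EW}
Evdokimov, K. and H. White (2012): ``Some extensions of a lemma of Kotlarski,'' \emph{Econometric Theory}, 28, 925--932.

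\bibitem[Franguridi and Moon(2026)]{FM}
Franguridi, G. and H. R. Moon (2026): ``Kotlarski's lemma for dyadic models,'' \emph{Economics Letters}, 263, 112945; arXiv:2502.02734.

\bibitem[Il'inskii(1975)]{Ili}
Il'inskii, A. I. (1975): ``On the zeros and the argument of a characteristic function,'' \emph{Theory of Probability and Its Applications}, 20, 410--415.

\bibitem[Jaming and Kolountzakis(2003)]{JK}
Jaming, P. and M. N. Kolountzakis (2003): ``Reconstruction of functions from their triple correlations,'' \emph{New York Journal of Mathematics}, 9, 149--164.

\bibitem[Kahle et al.(2017)]{KKKR}
Kahle, T., K. Kubjas, M. Kummer, and Z. Rosen (2017): ``The geometry of rank-one tensor completion,'' \emph{SIAM Journal on Applied Algebra and Geometry}, 1, 200--221.

\bibitem[Khatri and Rao(1972)]{KR}
Khatri, C. G. and C. R. Rao (1972): ``Functional equations and characterization of probability laws through linear functions of random variables,'' \emph{Journal of Multivariate Analysis}, 2, 162--173.

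\bibitem[Kline et al.(2020)]{KSS}
Kline, P., R. Saggio, and M. S{\o}lvsten (2020): ``Leave-out estimation of variance components,'' \emph{Econometrica}, 88, 1859--1898.

\bibitem[Kotlarski(1967)]{Kot}
Kotlarski, I. (1967): ``On characterizing the gamma and the normal distribution,'' \emph{Pacific Journal of Mathematics}, 20, 69--76.

\bibitem[Prakasa Rao(1992)]{PR}
Prakasa Rao, B. L. S. (1992): \emph{Identifiability in Stochastic Models: Characterization of Probability Distributions}, Boston: Academic Press.

\bibitem[Rad\'o and Baker(1987)]{RB}
Rad\'o, F. and J. A. Baker (1987): ``Pexider's equation and aggregation of allocations,'' \emph{Aequationes Mathematicae}, 32, 227--239.

\bibitem[Sasv\'ari(1986)]{Sas}
Sasv\'ari, Z. (1986): ``Characterizing the distributions of the random variables $X_1,X_2,X_3$ by the distribution of $(X_1-X_3,X_2-X_3)$,'' \emph{Probability Theory and Related Fields}, 73, 43--49.

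\bibitem[Sasv\'ari and Wolf(1987)]{SW}
Sasv\'ari, Z. and W. Wolf (1987): ``Characterizing the distributions of the random vectors $X_1,X_2,X_3$ by the distribution of the statistic $(X_1-X_3,X_2-X_3)$,'' \emph{Lecture Notes in Mathematics}, 1233, 172--177.

\bibitem[Schennach(2016)]{Sch}
Schennach, S. M. (2016): ``Recent advances in the measurement error literature,'' \emph{Annual Review of Economics}, 8, 341--377.

\end{thebibliography}

\end{document}
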